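# Noise-to-State Stability of Tame Stochastic Gradient Dynamics without Lipschitz or Small-Covariance Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies gradient dynamics driven by Brownian noise whose covariance is bounded but may be degenerate, time-varying and state-dependent. Cui, Jiang and Sontag showed that a $\mathcal K$-Polyak–Łojasiewicz (PL) condition and a globally Lipschitz gradient give noise-to-state stability (NSS) for small covariance. It is shown here that all three restrictions can be lifted when the objective is semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. For a coercive objective of this kind with a unique minimizer, the dynamics are NSS, for covariance of any size, if and only if there is no other critical point. An exponential tail bound holds uniformly in time, even with several critical points. A real-analytic example satisfying the hypotheses of Cui, Jiang and Sontag shows that definability cannot be omitted. As an application, policy optimization for the linear quadratic regulator (LQR) is NSS at every constant learning rate.

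## 1 Introduction

A gradient method is useful only if errors in the gradient do not destroy its convergence. For random errors, the usual continuous-time model is the overdamped Langevin diffusion, and the corresponding robustness property is noise-to-state stability (NSS) [DKW01]. When the noise is constant and isotropic, the diffusion is reversible and its Gibbs measure describes the long-time behavior. For a covariance that depends on direction, state and time, no such formula is available, and noise can carry the state uphill [Büt87].

Cui, Jiang and Sontag [CJS25, Theorem 4.1] treated this general noise by using the objective $J$ as a Lyapunov function. They assume that $\nabla J$ is globally Lipschitz and that $|\nabla J|\ge\mu(J-\min J)$. They obtain NSS if $\mu\in\mathcal K_\infty$, small-covariance NSS if $\mu\in\mathcal K$, and integral NSS if $\mu$ is positive definite. Without the Lipschitz condition, they require a learning rate that grows with the Hessian. The later concentration estimate of Fornasier, Sun and Ward [FSW25] concerns constant isotropic noise, and uses the classical Polyak–Łojasiewicz (PL) inequality and a bound on $\Delta J$. In both arguments, the squared gradient has to dominate the Itô term pointwise.

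We show that such domination is unnecessary for *tame* objectives, a class that contains all polynomial, rational and semialgebraic functions. For these objectives the weakest of the three PL conditions already gives NSS, with no assumption on the size of the Hessian and no tuning. The resulting neighborhood has size nearly linear in large covariances and logarithmic in the inverse failure probability. We also show that the hypotheses of [CJS25] for small-covariance NSS do not imply NSS by themselves, so some structural assumption is needed. For LQR policy optimization, [CJS25] obtains NSS with a learning rate that grows faster than the cube of the cost. Our result allows any constant rate.

The proof covers the level sets of $J$ by finitely many moving manifolds and establishes descent by induction over them. It rests on Lipschitz stratifications [Mos85, Par88, NV16], in the uniform version of Halupczok and Yin [HY18]. Stratifications were applied to stochastic subgradient methods in [DDKL20], and Lipschitz stratifications to subgradient sequences in [LS25, CS26]. Those works study convergence of discrete iterations for locally Lipschitz functions, whereas the issue here is boundedness under persistent noise. Functions whose gradients are tangent to strata, which we use as test functions, go back to Drusvyatskiy and Larsson [DL15].

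Section 2 collects notation and facts from tame geometry. Section 3 describes the dynamics and the geometry of high level sets. Section 4 proves the main theorem and gives the counterexample. Section 5 treats LQR, and Section 6 concludes.

## 2 Notations and Facts

### 2.1 Notations

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The open ball with center $z$ and radius $\rho$ is $B(z,\rho)$. A function is $C^{1,1}$ if its gradient is globally Lipschitz. The comparison classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ and $\mathcal{PD}$ (positive definite) have their usual meanings. For $S\subset\mathbb R^n\times\mathbb R$, put $S(r)=\{y:(y,r)\in S\}$. The positive constants $c,C$ may change from line to line.

### 2.2 Notions of Tame Geometry

Fix a polynomially bounded o-minimal structure on the real field [DM96], and call its sets and functions *tame*. The semialgebraic sets and the globally subanalytic sets are two examples. A tame family consists of the fibers of one tame set.

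We use cell decomposition and the following standard properties. Tame subsets of $\mathbb R$ are finite unions of points and intervals, and their number is bounded in a tame family. The frontier $\overline S\setminus S$ of a nonempty tame set has smaller dimension than $S$. A tame $C^1$ function has finitely many critical values. A tame function of one variable is bounded by a polynomial near $+\infty$.

### 2.3 Useful Facts

**Lemma 2.1** (Quasi-convex decomposition with parameters [KP06]). *For every tame family there is $C$ such that each member is a disjoint union of at most $C$ sets $Q$ with the following property: any $q,q'\in Q$ are joined in $Q$ by a path of length at most $C|q-q'|$.*

**Lemma 2.2** (Whitney extension [Gla58]). *Let $E\subset\mathbb R^d$, and let $\nu:E\to\mathbb R^d$ be $\ell$-Lipschitz with $|\langle\nu(q),q'-q\rangle|\le\ell|q-q'|^2$ on $E\times E$. Then some $f\in C^{1,1}(\mathbb R^d)$ satisfies $f=0$ and $\nabla f=\nu$ on $E$, and $\mathrm{Lip}(\nabla f)\le C(d)\ell$.*

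**Lemma 2.3.** *Let $\psi$ be a tame $C^2$ function on an open set $\Omega$, and let $s$ be a coordinate. Suppose that $\psi$ and $\psi\,\partial_s^2\psi-(\partial_s\psi)^2$ each have constant sign, possibly zero. Then there is $C$ such that $|\partial_s\psi(x)|\le C|\psi(x)|/\varrho$ whenever $x+[-\varrho,\varrho]e_s\subset\Omega$.*

*Proof.* Assume $\psi\ne0$. By the preparation theorem [DS02], finitely many tame sets cover $\Omega$, on each of which $\psi=|s-s_0|^\omega au$. Here $\omega$ is constant, $s_0$ and $a$ depend only on the other coordinates, and $1/2<u<3/2$.

The function $\partial_s\log|\psi|$ is monotone on the segment. On one half of the segment it therefore has constant sign and modulus at least $|\partial_s\psi(x)/\psi(x)|$. That half contains an interval of length $c\varrho$ on which one of the above formulas holds and $|s-s_0|\ge c\varrho$. On this interval $\log|\psi|$ varies by at most $C$. ∎

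A stratification of a closed set $X\subset\mathbb R^{d}$ is given by closed sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^{d}=X$, where each $X^k\setminus X^{k-1}$ is empty or a $C^1$ manifold of dimension $k$. The components of these manifolds are the strata. Let $P_q$ be the orthogonal projection onto the tangent space of the stratum through $q$. A vector field $U$ is *tangent on* $E\subset X$ if $P_qU(q)=U(q)$ for all $q\in E$. The next lemma is the vector-field form of Lipschitz stratifications [Mos85, Par88]. We derive it from [HY18] in order to have uniform constants.

**Lemma 2.4.** *Let $A_1,\dots,A_l\subset\mathbb R^d$ be locally closed sets varying in a tame family, one of them a single point. There is a tame family of stratified closed sets $X\subset\mathbb R^{d'}$, $d'\ge d$, projecting into $\bigcup\overline{A_i}$, such that each $A_i\times\{0\}$ is a union of strata. Moreover, the following hold with $C$ independent of the parameter.*

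1. *If $U$ is an $\ell$-Lipschitz field on $\mathbb R^{d'}$ that is tangent on $X^{k-1}$, then $q\mapsto(I-P_q)U(q)$ is $C\ell$-Lipschitz on $X^k$.*
2. *If $q\in X^k\setminus X^{k-1}$, $k\ge1$, and $P_qe=e$, then some field $U$ on $\mathbb R^{d'}$ is tangent on $X$ and has $U(q)=e$ and $\mathrm{Lip}(U)\le C|e|/\mathrm{dist}(q,X^{k-1})$.*

*Proof.* Replacing each set by its closure and its frontier, we may assume that the sets are closed. Put $A_0=\bigcup A_i$ and $X=\bigcup_{i=0}^lA_i\times E_i$, where the $E_i$ are mutually orthogonal subspaces of dimension $(i+1)(d+1)$. By [HY18, Theorem 1.3.5], every tame family of closed sets has a tame family of uniformly Lipschitz stratifications. Choose one for $X$.

Say that a point has type $i$ if the local dimension of $X$ there lies in $[\dim E_i,\dim E_i+d]$. For $i\ge1$, a point lies in $A_i\times\{0\}$ exactly when it is a limit both of points of type $0$ and of points of type $i$. The local topological type of $X$ is constant along the strata of a Lipschitz stratification. Hence $A_i\times\{0\}$ is a union of strata. In particular, $X^0\neq\emptyset$.

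Statement 1 is trivial for $k=0$, so let $q=q_0\in X^k\setminus X^{k-1}$ with $k\ge1$. Take, in decreasing order, the indices $i<k$ with $\mathrm{dist}(q,X^i)<\mathrm{dist}(q,X^{i-1})$. Let $q_1,\dots,q_m$ be nearest points to $q$ in the corresponding $X^i$, and put $d_s=|q-q_s|$. The defining inequalities of a uniformly Lipschitz stratification [HY18, Definitions 1.2.3 and 1.3.3(3)] give
$$\|(I-P_q)P_{q_1}\cdots P_{q_s}\|\le\frac{Cd_1}{d_{s+1}},\qquad\|(P_q-P_{q'})P_{q_1}\cdots P_{q_s}\|\le\frac{C|q-q'|}{d_{s+1}}$$
for $0\le s<m$ and $q'\in X^k\setminus X^{k-1}$ with $|q-q'|\le d_1$. Since $q_m\in X^0$, we have $U(q_m)=0$, and so
$$U(q)=\sum_{s=0}^{m-1}P_{q_1}\cdots P_{q_s}\big(U(q_s)-U(q_{s+1})\big),\qquad|U(q_s)-U(q_{s+1})|\le2\ell d_{s+1}.$$
Thus $|(P_q-P_{q'})U(q)|\le C\ell|q-q'|$, which settles pairs at distance less than $d_1$. Also $|(I-P_q)U(q)|\le C\ell\,\mathrm{dist}(q,X^{k-1})$. Applied at both points, this settles the other pairs.

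For Statement 2, start from $U=(1-|\cdot-q|/d_1)_+e$. Replace $U$ by a Kirszbraun extension of $PU|_{X^k}$, and repeat for $X^{k+1},\dots,X^{d'}$. ∎

From now on we identify $A_i$ with $A_i\times\{0\}$.

## 3 Preliminaries of Tame Gradient Dynamics

### 3.1 The Stochastic System and Notions of Stability

On an open set $Z\subset\mathbb R^n$, consider the overdamped Langevin diffusion
$$dz(t)=-\nabla J(z(t))\,dt+G(z(t))\Sigma(t)\,dB(t).\tag{1}$$
As in [CJS25], $B$ is a standard Brownian motion, $G$ is locally Lipschitz with $\|G\|_F\le K_G$, and $\Sigma$ is measurable. Put
$$\sigma^2=K_G^2\|\Sigma\Sigma^\top\|_\infty,$$
which we assume finite, so that $\|G\Sigma\|_F\le\sigma$. We set $J(z(t))=\infty$ from the explosion time on.

**Assumption 3.1.** The objective $J:Z\to\mathbb R$ is $C^2$ and tame. It is coercive, meaning that every $Z_r=\{J\le r\}$ is compact, and it is normalized by $\min J=0$.

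Suppose that $J$ has a unique minimizer $z^*$. A *size function* is a coercive $C^2$ function $V\ge0$ on $Z$ that vanishes exactly at $z^*$.

**Definition 3.1** ([DKW01, CJS25]). System (1) is *NSS* if there is a size function $V$ such that, for each $\epsilon\in(0,1)$, some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ satisfy
$$\mathbb P\big\{V(z(t))\le\beta(V(z(0)),t)+\gamma(\|\Sigma\Sigma^\top\|_\infty)\big\}\ge1-\epsilon$$
for all $z(0)$, $t$ and $\Sigma$. It is *small-covariance NSS* (scNSS) if, for some $d>0$, this holds for $\|\Sigma\Sigma^\top\|_\infty<d$ with $\gamma$ defined on $[0,d)$. The $\mathcal{PD}$-PL (respectively $\mathcal K$-PL) condition is $|\nabla J|\ge\mu(J)$ with $\mu\in\mathcal{PD}$ (respectively $\mu\in\mathcal K$).

Assumption 3.1 is in force through Section 4.1, and constants depend only on $J$ unless stated otherwise. By polynomial boundedness there is an integer $p\ge1$ such that, for large $r$,
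$$|y|,\ |\nabla J(y)|,\ \|\nabla^2J(y)\|\le r^p\qquad(y\in Z_{4r}).\tag{2}$$

We call a probability *$h$-negligible* if it is at most $h^Ce^{-ch/\sigma^2}$ for $h\ge C$, with constants independent of $G$, $\Sigma$ and $\sigma$. In proving such a bound we may assume that $\sigma^2/h$ is below any fixed positive constant, since otherwise the bound is trivial for small $c$. The estimates are uniform in $\Sigma$, so the strong Markov property allows us to restart them at stopping times.

**Lemma 3.1.** *Let $h$ be large, and let $\tau\le T$ be a stopping time such that $z(t)\in Z_{2h}$ for $t\le\tau$.*

1. *Let $\mathrm{Lip}(\nabla W)\le\ell$, and let $|\nabla W(z(t))|\le m$ for $t\le\tau$. If $x\ge\ell\sigma^2T$, then*
$$\mathbb P\Big\{\sup_{t\le\tau}\Big|W(z(t))-W(z(0))+\int_0^t\langle\nabla W,\nabla J\rangle\,ds\Big|\ge x\Big\}\le2e^{-x^2/(8m^2\sigma^2T)}.$$
2. *Let $\sigma^2\le h$ and $0\le RT\le1$. The expected number of upcrossings of an interval of length $\alpha$ by $J(z(t))/h-1+Rt$ during $[0,\tau]$ is at most $(4+Th^{2p})/\alpha$.*

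*Proof.* Apply Itô's formula to mollifications of $W$. In the limit, the expression in Statement 1 differs by at most $\ell\sigma^2T/2$ from a martingale with quadratic variation at most $m^2\sigma^2T$. The exponential martingale inequality gives the claim.

The process in Statement 2 takes values in $[-1,2]$, and its drift is bounded by $R+h^{2p}$ by (2). Doob's upcrossing argument gives the bound. ∎

### 3.2 Geometry of High Level Sets

Let $D_r=\{y:|y|\le r^p\}$, regarded as a subset of $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$. Let $\Gamma_r$ be the graph of $g_r=(J-r)/r^p$ over $Z_{2r}$. Suppose that both sets are unions of strata and that $U$ is an $\ell$-Lipschitz tangent field. For $y\in Z_{2r}$ we then have $U(y,0)=(u(y),0)$, while $U(y,g_r(y))$ is orthogonal to $(\nabla g_r(y),-1)$. These two values of $U$ differ by at most $\ell|g_r(y)|$, and $|\nabla g_r|\le1$. Therefore
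$$|\langle u,\nabla J\rangle|\le2\ell|J-r|\quad\text{on }Z_{2r}.\tag{3}$$

The first lemma replaces a Lipschitz field by a gradient with nearly the same pairing with $\nabla J$ near one level set.

**Lemma 3.2.** *There is $C_1$ with the following property. Let $h=J(z)$ be large, and let $v:\mathbb R^n\to\mathbb R^n$ be $\ell$-Lipschitz. Then some $W\in C^{1,1}(\mathbb R^n)$ satisfies $\mathrm{Lip}(\nabla W)\le C_1\ell$ and*
$$|W(y)-\langle v(z),y-z\rangle|\le\tfrac\ell4|y-z|^2,\qquad|\langle\nabla W-v,\nabla J\rangle|\le C_1\ell|J-h|\ \text{ on }Z_{2h}.$$

*Proof.* We may take $\ell=1$. Apply Lemma 2.4, with parameter $z$, to $D_h$, $\Gamma_h$ and the point $o=(z,0)$. Split each $X^k\setminus X^{k-1}$ by Lemma 2.1. List the pieces as $Q_0=\{o\},Q_1,\dots,Q_M$ in order of increasing $k$. The number $M$ is bounded independently of $z$. Put $E_i=Q_0\cup\dots\cup Q_i$ and $U_0(y,\cdot)=(v(y)-v(z),0)$.

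Suppose that $U_{i-1}$ is $C$-Lipschitz and tangent on $E_{i-1}$. By Lemma 2.4, $\nu=(I-P)U_{i-1}$ is $C$-Lipschitz on $E_i$, and it vanishes on $E_{i-1}$. We claim that $|\langle\nu(q),q'-q\rangle|\le C|q-q'|^2$ on $E_i\times E_i$. If either point lies in $E_{i-1}$, then $|\nu(q)|\le C|q-q'|$, which suffices. Otherwise join the points by a path $\omega$ in $Q_i$ of length at most $C|q-q'|$. Since $\nu(\omega)\perp\omega'$,
$$|\langle\nu(q),q'-q\rangle|=\Big|\int\langle\nu(q)-\nu(\omega),\omega'\rangle\Big|\le C|q-q'|^2.$$

Let $f$ be given by Lemma 2.2 on $E_i$. With $\varrho=|\cdot-o|$, we have $|f|\le C\varrho^2$ and $|\nabla f|\le C\varrho$. Define
$$f_i=\frac{\varrho^2}{4M}\sin\frac{4Mf}{\varrho^2},\qquad f_i(o)=0.$$
Differentiation shows that $\mathrm{Lip}(\nabla f_i)\le C$ and that $\nabla f_i=\nu$ on $E_i$. Hence $U_i=U_{i-1}-\nabla f_i$ is $C$-Lipschitz and tangent on $E_i$.

Finally put $W(y)=\langle v(z),y-z\rangle+\sum_if_i(y,0)$. The first inequality follows from $|f_i|\le\varrho^2/(4M)$. The second is (3) for $U_M$. ∎

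For $0\le k\le n-1$, a *$k$-sheet* is a set
$$S=\{(\xi,\varphi(\xi,r),r):(\xi,r)\in\Omega\}\subset\mathbb R^n\times\mathbb R,$$
up to a permutation of the coordinates of $\mathbb R^n$. Here $\Omega\subset\mathbb R^k\times\mathbb R$ is open, $\varphi$ is tame and $C^3$, and $\partial_\xi\varphi$ is bounded. We also require each first partial derivative of each component of $\varphi$ to satisfy the hypothesis of Lemma 2.3 in each coordinate. Thus $S(r)$ is a $k$-dimensional manifold that moves with the level $r$.

**Lemma 3.3.** *There are sheets $S_1,\dots,S_N$ such that, with $F_a=\bigcup_{i<a}S_i$, the following hold for all large $r$.*

1. *$\{J=r\}\subset F_{N+1}(r)\subset D_r$.*
2. *$(\overline{S_a}\setminus S_a)(r)\subset F_a(r)$.*
3. *Let $e$ be tangent to $S_a(r)$ at $q$, and let $B(q,\varrho)$ miss $F_a(r)$. Then some field $u$ on $\mathbb R^n$ has $u(q)=e$, is tangent to $S_i(r)$ for all $i\ge a$, and satisfies*
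$$\mathrm{Lip}(u)\le C|e|/\varrho,\qquad|\langle u,\nabla J\rangle|\le C(|e|/\varrho)\,|J-r|\ \text{ on }Z_{2r}.$$

*Proof.* Let $E\subset\mathbb R^n\times\mathbb R$ be tame of dimension at most $k+1$. Above some level, $E$ is a finite union of $k$-sheets and a remainder of dimension at most $k$. To see this, decompose $E$ into $C^3$ cells, and go above the critical values of $r$ on the cells of dimension $k+1$. Each tangent space of a slice of such a cell is the graph, over some coordinate $k$-plane, of a linear map of norm at most $C(n)$. Partition according to this plane, and move the parts of lower dimension to the remainder. The projection to $(\xi,r)$ is then a local diffeomorphism on each part. A further cell decomposition produces graphs with the required constant signs.

Start with $k=n-1$, and let $E_{n-1}$ be the graph of $J$. Given $E_k$, split it as above. Apply Lemma 2.4, with parameter $r$, to the origin, $D_r$, $\Gamma_r$ and the slices of all sheets constructed so far. Let $E_{k-1}$ be the union of the remainder, the frontiers of the new sheets, and the set whose slice at $r$ is the projection of $X^{k-1}$ to $\mathbb R^n$. It has dimension at most $k$, and its slices lie in $D_r$. The last set $E_{-1}$ is finite, so it is empty at large levels.

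Number the sheets by increasing $k$. Statements 1 and 2 then hold by construction. Statement 3 is trivial for a $0$-sheet. For a $k$-sheet with $k\ge1$, the point $q$ has distance at least $\varrho$ from the set $X^{k-1}$ of stage $k$. Its stratum is therefore open in $S_a(r)$. Apply Lemma 2.4(2) and (3), and extend $u$ from $D_r$ to $\mathbb R^n$ by composing with the nearest-point projection. ∎

**Definition 3.2.** An *$(a,\ell)$-field at level $r$* is an $\ell$-Lipschitz map $v:\mathbb R^n\to\mathbb R^n$ such that
$$|\langle v,\nabla J\rangle-r|\le\ell|J-r|\quad\text{on }Z_{2r},$$
and such that the vector $(v(q),r)$ is tangent to $S_i$ at $(q,r)$ whenever $i\ge a$ and $q\in S_i(r)$.

**Lemma 3.4.** *There is $\ell_0\ge2$ such that every large level has a $(1,\ell_0)$-field with $v(0)=0$.*

*Proof.* For a large parameter $h$, use coordinates $(y,s,x)\in\mathbb R^{n+2}$, where $x=h^pr$ and $r\in[h,2h]$. Apply Lemma 2.4 to the segment $\{y=0,\ s=0\}$, one of its endpoints, and the sets
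$$\{y\in D_{2h},\ s=0\},\qquad\{y\in S_a(r),\ s=0\},\qquad\{y\in Z_{4h},\ s=(J(y)-r)/(2h)^p\}.$$
The cardinality of $X^0$ is bounded. Hence there is $c>0$ such that, for every $h$, some $r\in(h,2h)$ has $q=(0,0,h^pr)$ at distance at least $ch^{p+1}$ from $X^0$. The levels $r$ having this property for some $h$ form an unbounded tame set, which therefore contains all large levels.

Fix such $r$ and $h$. Lemma 2.4(2) gives a $C$-Lipschitz tangent field $U$ with $U(q)=(0,0,h^pr)$. On the slice $\{y\in D_{2h},\ |s|\le2,\ x=h^pr\}$ we have $|U-U(q)|\le Ch^p\le h^pr/2$. So $\tilde U=(h^pr/U_x)U$ is tangent and $C$-Lipschitz there, and its $x$-component is $h^pr$.

Write $\tilde U(y,0,h^pr)=(v(y),0,h^pr)$. Then $v(0)=0$, and $(v,r)$ is tangent to the sheets. On the graph, tangency reads $\langle\tilde U_y,\nabla J\rangle-r=(2h)^p\tilde U_s$. Comparison with $s=0$, as in (3), gives $|\langle v,\nabla J\rangle-r|\le C|J-r|$. Extend $v$ to $\mathbb R^n$ as before. ∎

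**Definition 3.3.** Let $\ell\ge2$ and $\rho>0$. A point $z$ with $h=J(z)$ is *$(a,\ell,\rho)$-regular* if two conditions hold for every $r$ with $|r-h|\le h/\ell$:

- the ball $B(z,\rho/\ell)$ misses $F_a(r)$;
- some $(a,\ell)$-field at level $r$ satisfies $|v(z)|\le\rho$.

Regularity is preserved when $\ell$ increases. At a large level $h$, every point is $(1,\ell_0,\ell_0h^p)$-regular by Lemma 3.4. No point is regular with index $N+1$, by Lemma 3.3(1).

The next lemma gives a dichotomy. Either a regular point is clear of the next sheet, or that sheet passes close to it with some normal velocity $\nu$. In the second case, nearby points lying above the sheet in level are clear of it.

**Lemma 3.5.** *There is $C_0\ge1$ with the following property. Given $a\le N$, $\ell\ge2$ and $\Lambda\ge1$, there is $L$, and for each sufficiently small $\lambda>0$ there is $\ell'$, such that every $(a,\ell,\rho)$-regular point $z$ with $h=J(z)$ large satisfies (A) or (B).*

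*(A) The point $z$ is $(a+1,\ell',\rho')$-regular for some $\rho'\le\rho$.*

*(B) There are a vector $\nu$ of length $w$, with $0<w\le\min\{2\rho,\ell_0h^p\}$, and an $(a,L)$-field $v$ at level $h$ with $|v(z)-\nu|\le\lambda w$. Moreover, with*
$$\chi(y,r)=\frac{r-h}h-\frac{\langle\nu,y-z\rangle}{w^2},$$
*every point of*
$$Y=\{y\in Z:\ |y-z|\le\Lambda\lambda w,\ \ |J(y)-h|\le\lambda h,\ \ \chi(y,J(y))\ge\lambda^{3/2}/2\}$$
*is $(a+1,\ell',C_0w)$-regular.*

*Proof.* In this proof $c$ and $C$ are independent of $\ell$ and $\Lambda$, while the constants in $O(\cdot)$ may depend on them. Let $\varphi$ and $\Omega$ describe $S_a$, let $\xi_0$ be the $\xi$-coordinate of $z$, and put $\theta=c/\ell$ with $c$ small. If $S_a$ misses the box $\{|y-z|\le\theta\rho,\ |r-h|\le\theta h\}$, then (A) holds. Assume that it meets this box.

*Step 1: we control the sheet near $z$.* Let $\mathcal B=\{|y-z|<\rho/\ell,\ |r-h|\le h/\ell\}$. At a point $(q,r)\in S_a\cap\mathcal B$, the field of Definition 3.3 has $|v(q)|\le2\rho$. Tangency then gives $h|\partial_r\varphi|\le C\rho$. Put
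$$\Pi=\{|\xi-\xi_0|_\infty\le2\theta\rho,\ |r-h|\le2\theta h\}.$$
Starting at a point of $S_a$ in the small box, lift any segment of $\Pi$ to $S_a$. While the lift stays in $\mathcal B$, its $y$-component moves by at most $C\theta\rho$. For small $c$, it therefore stays within $\rho/(2\ell)$ of $z$. By Lemma 3.3(2) it cannot converge to a frontier point. Hence $\Pi\subset\Omega$, and the sheet over $\Pi$ stays within $\rho/(2\ell)$ of $z$.

Let $\Pi'$ be the concentric box of half the size, and let $\psi$ be an entry of $D\varphi$. Lemma 2.3 and Grönwall's inequality along coordinate segments give, on $\Pi'$,
$$|\psi(\xi,r)-\psi(\xi_0,h)|\le\frac C\theta\Big(\frac{|\xi-\xi_0|}\rho+\frac{|r-h|}h\Big)|\psi(\xi_0,h)|\le C|\psi(\xi_0,h)|.\tag{4}$$

*Step 2: we remove the tangential velocity.* For $|r-h|\le\theta h$, put $q(r)=(\xi_0,\varphi(\xi_0,r))$. Let $\nu(r)$ be the component of $rq'(r)$ normal to $S_a(r)$, and set
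$$\nu=\nu(h),\qquad w=|\nu|,\qquad\delta=|z-q(h)|.$$
The fields of Definition 3.3 and Lemma 3.4 have normal component $\nu(r)$ at $q(r)$. Hence $w\le\min\{2\rho,\ell_0h^p\}$. Since $\partial_\xi\varphi$ is bounded, $h|\partial_r\varphi(\xi_0,h)|\le Cw$. By (4), $h|\partial_r\varphi|\le Cw$ throughout $\Pi'$.

Apply Lemma 3.3(3), with $\varrho=\rho/(2\ell)$, to the tangential component at $q(r)$ of the field of Definition 3.3. Subtracting the resulting field gives an $(a,L)$-field $v_r$ at level $r$, with $L=C\ell$ and $v_r(q(r))=\nu(r)$. Consequently,
$$|v_r(y)|\le Cw+L\big(|y-z|+\delta+Cw|r-h|/h\big).\tag{5}$$
The numbers $w$ and $\delta$ are not both zero, because $\langle v_h(z),\nabla J(z)\rangle=h$.

*Step 3: if $\delta>\lambda^2w$, then (A) holds.* Choose $c_2=c_2(\ell,\lambda)$ small. Let $|y-z|\le c_2\delta$ and $|r-h|\le c_2h$, and let $\xi$ be the coordinate of $y$. Then $(\xi,r)\in\Pi'$ and
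$$|\varphi(\xi,r)-\varphi(\xi_0,h)|\le Cc_2(\delta+w)\le\delta/2.$$
Thus $y\notin S_a(r)$. By (5), $|v_r(z)|\le C_2\delta$ for some $C_2=C_2(\ell,\lambda)$. This gives (A) with $\rho'=\min\{\rho,C_2\delta\}$ and $\ell'$ large, using the original fields if $\rho'=\rho$.

*Step 4: if $\delta\le\lambda^2w$, then (B) holds.* Here $w>0$, and $|v_h(z)-\nu|\le L\lambda^2w\le\lambda w$ for small $\lambda$. The tangent space of $S_a$ at $(q(h),h)$ is spanned by $(\nu,h)$ and the tangent space of the slice. The linear part of $\chi$ vanishes on it, and $|\chi(q(h),h)|\le\lambda^2$.

Consider a point of $S_a$ with $|y-z|\le2\Lambda\lambda w$ and $|r-h|\le2\lambda h$. Since $w\le2\rho$, it lies over $\Pi'$. By (4), $\varphi$ differs there from its linearization at $(\xi_0,h)$ by $O(\lambda^2w)$. So $\chi=O(\lambda^2)$ at this point.

Now let $y\in Y$. On the box centered at $(y,J(y))$ with radii $\lambda^{3/2}w/8$ and $\lambda^{3/2}h/8$, we have $\chi\ge\lambda^{3/2}/4$. For small $\lambda$, this box misses $S_a$ and lies in $\mathcal B$, so it misses $F_{a+1}$. At its levels, (5) gives $|v_r(y)|\le Cw+O(\lambda w)\le(C+1)w$. Take $C_0=C+1$ and $\ell'\ge\max\{L,16C_0\lambda^{-3/2}\}$. ∎

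## 4 NSS for Tame Stochastic Gradient Dynamics

### 4.1 Robustness of the Overdamped Langevin Diffusion

We first prove descent from high levels. It is essential that the rate $\kappa_a$ below is independent of $\ell$.

**Lemma 4.1.** *For each $a\le N+1$ there is $\kappa_a\in(0,1]$ with the following property. For all $\ell\ge2$ and $b\in(0,1]$ there is $\alpha\in(0,1/2]$ such that, from any $(a,\ell,\rho)$-regular initial state $z$ with $h=J(z)$, the process*
$$J(z(t))/h-1+\kappa_aht/\rho^2$$
*reaches $-\alpha$ before $b$, except with $h$-negligible probability. The constants in this bound may depend on $\ell$ and $b$, but not on $z$ or $\rho$.*

*Proof.* We use downward induction on $a$. The case $a=N+1$ is vacuous, and we take $\kappa_{N+1}=1$. The conclusion is preserved if $\alpha$ or the coefficient of $t$ is decreased. Put
$$\kappa=\frac{\kappa_{a+1}}{4C_0^2},\qquad\kappa_a=\frac\kappa8,\qquad\Lambda=2\sqrt{C_1+2}.$$
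Apply Lemma 3.5 with $\lambda$ small in terms of $\ell$, $b$ and $\kappa$. In case (A), the induction hypothesis applies directly.

In case (B), put $T=\lambda w^2/h$. Let $\tau$ be the first time at which
$$t=T,\qquad\text{or}\qquad|J(z(t))-h|=\lambda h,\qquad\text{or}\qquad|z(t)-z|=\Lambda\lambda w.$$

*Step 1: the state stays near $z$ and moves against $\nu$.* Let $W_0$ be given by Lemma 3.2 for the field $y\mapsto y-z$, and put $\Phi=|y-z|^2/2-W_0$. Then $\Phi\ge|y-z|^2/4$ and $|\langle\nabla\Phi,\nabla J\rangle|\le C_1|J-h|$. Let $W$ be given by the same lemma for the field $v$ of (B). Up to time $\tau$,
$$W=\langle\nu,\cdot-z\rangle+O(\lambda^2w^2),\qquad\langle\nabla W,\nabla J\rangle=h+O(\lambda h),\qquad|\nabla W|+|\nabla\Phi|=O(w),$$
with constants that depend on $\ell$ but not on $\lambda$.

Apply Lemma 3.1(1) to $\Phi$ and $W$ with $x=\lambda^2w^2$. Its hypothesis holds when $\sigma^2/h$ is small, and its exponent is at least $c(\ell)\lambda^3h/\sigma^2$. The scale $w$ cancels in both places. Hence, on an event $\mathcal E$ whose complement has $h$-negligible probability,
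$$\Phi(z(t))\le(C_1+1)\lambda^2w^2,\qquad\frac{\langle\nu,z(t)-z\rangle}{w^2}\le-\frac{ht}{w^2}+\frac{\lambda^{3/2}}2\qquad(t\le\tau).\tag{6}$$
By the choice of $\Lambda$, the third stopping condition does not occur on $\mathcal E$.

*Step 2: the objective follows this motion.* Put
$$g(t)=J(z(t))/h-1+\kappa ht/w^2.$$
On $\mathcal E$, (6) gives $\chi(z(t),J(z(t)))\ge g(t)-\lambda^{3/2}/2$. So $z(t)\in Y$ whenever $t\le\tau$ and $g(t)=\lambda^{3/2}$.

Start a *trial* when $g$ first reaches $\lambda^{3/2}$. Let $\alpha'$ be given by the induction hypothesis for $\ell'$ and the threshold $\lambda^{3/2}/2$. The trial succeeds if $g$ falls by $\alpha'/2$ before reaching $2\lambda^{3/2}$. After a success, the next trial starts when $g$ returns to $\lambda^{3/2}$.

A point of $Y$ has level $h'\in[h/2,2h]$, and
$$\kappa h^2/w^2\le\kappa_{a+1}h'^2/(C_0w)^2.$$
By the induction hypothesis, a trial that starts in $Y$ therefore fails with $h$-negligible conditional probability. Since $w\le\ell_0h^p$, Lemma 3.1(2) bounds the expected number of trials started by time $\tau$ by a power of $h$. Sum over the trials and add $\mathbb P(\mathcal E^c)$. Except with $h$-negligible probability, $\mathcal E$ occurs and
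$$g(t)<2\lambda^{3/2}<\min\{b,\lambda\}\qquad(t\le\tau).$$

*Step 3: conclusion.* On this event, either $J(z(\tau))=(1-\lambda)h$ or $\tau=T$. The process $\hat g(t)=g(t)-\kappa ht/(2w^2)$ stays below $b$ up to time $\tau$. In the first case $\hat g(\tau)\le-\lambda/2$. In the second case
$$\hat g(\tau)\le2\lambda^{3/2}-\kappa\lambda/2\le-\kappa\lambda/4.$$
Finally, $\kappa/(2w^2)\ge\kappa_a/\rho^2$ because $w\le2\rho$. Take for $\alpha$ the smaller of $\kappa\lambda/4$ and its value in case (A). ∎

This leads to the main result.

**Theorem 4.1.** *Let $J$ satisfy Assumption 3.1, and let $\|G\|_F\le K_G$.*

1. *For every bounded $\Sigma$, the solution of (1) remains in $Z$ for all time almost surely. There are $c,C>0$, depending only on $J$, such that*
$$\mathbb P\{J(z(t))>H\}\le H^C\exp\Big(-\frac{cH}{K_G^2\|\Sigma\Sigma^\top\|_\infty}\Big)\qquad(H\ge C)\tag{7}$$
*whenever $H\ge4J(z(0))$ or $t\ge(2+J(z(0)))^C$.*
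2. *If $J$ has a unique minimizer $z^*$, then the following are equivalent: system (1) is NSS; system (1) is scNSS; $z^*$ is the only critical point; $J$ satisfies the $\mathcal{PD}$-PL condition.*

*Proof.* *Step 1: a recursion over levels.* Put $H_j=2^j$ for $j\in\mathbb Z$, and let $T_j\ge1$ be times to be chosen. Let $\pi_j(\sigma)$ be the supremum of $\mathbb P\{J(z(t))>H_j\}$ over all $\Sigma$ with $K_G^2\|\Sigma\Sigma^\top\|_\infty\le\sigma^2$ and over the two situations
$$J(z(0))\le H_{j+1},\ t=T_j;\qquad\quad J(z(0))\le H_{j-1},\ t\le T_j.$$
For $t\ge T_j$, the Markov property gives
$$\mathbb P\{J(z(t))>H_j\}\le\mathbb P\{J(z(t-T_j))>H_{j+1}\}+\pi_j(\sigma).$$
Let $k(j,t)$ be the first $k\ge j$ with $T_j+\dots+T_k>t$. Iterating, and using the second situation at the last step, we obtain
$$\mathbb P\{J(z(t))>H_j\}\le\sum_{i\ge j}\pi_i(\sigma)\qquad\text{if }J(z(0))\le H_{k(j,t)-1}.\tag{8}$$

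*Step 2: high levels.* Apply Lemma 4.1 with $a=b=1$ and $\rho=\ell_0h^p$. From a large level $h$, the objective reaches $(1-\alpha)h$ before $2h$, except with $h$-negligible probability. Since $J\ge0$, it does so within time $2\ell_0^2h^{2p-1}/\kappa_1$.

For large $j$, take $T_j=H_j^{2p}$. A bounded number of these descents brings the state from $Z_{H_{j+1}}$ into $Z_{H_{j-1}}$ before time $T_j$. To reach level $H_j$ afterwards, a descent started at level $H_{j-1}$ must fail. By Lemma 3.1(2), the expected number of such descents started before $T_j$ is polynomial in $H_j$. Hence $\pi_j(\sigma)$ is $H_j$-negligible, and so is $\sum_{i\ge j}\pi_i(\sigma)$.

Letting $j\to\infty$ in (8) excludes explosion. To prove (7), choose $j$ with $H_j\le H<H_{j+1}$. The condition in (8) holds if $H\ge4J(z(0))$. If that condition fails, then $t<T_j+\dots+T_{k(j,t)}\le(2+J(z(0)))^C$. This proves Statement 1.

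*Step 3: low levels.* Assume the $\mathcal{PD}$-PL condition. Then $|\nabla J|$ has a positive minimum on each compact set $\{H_{j-1}\le J\le H_{j+1}\}$. For each remaining $j$, choose $T_j$ so that the noiseless flow maps $Z_{H_{j+1}}$ into $Z_{H_{j-1}}$ in time $T_j$.

By the inequalities of Grönwall and Doob, solutions of (1) converge in probability to this flow as $\sigma\to0$. The convergence is uniform on $[0,T_j]$, in the initial state in $Z_{H_{j+1}}$, and in $\Sigma$. Therefore $\pi_j(\sigma)\to0$. Together with Step 2, this shows that $\sum_{i\ge j}\pi_i(\sigma)\to0$ as $\sigma\to0$ for every $j$.

*Step 4: comparison functions.* Given $\epsilon$, define
$$\gamma_0(\sigma)=\inf\Big\{H_j:\sum_{i\ge j}\pi_i(\sigma)\le\epsilon\Big\},\qquad\beta_0(s,t)=\inf\{H_j:H_{k(j,t)-1}\ge s\}.$$
Both defining conditions persist as $j$ increases. So (8) gives
$$\mathbb P\big\{J(z(t))\le\max\{\beta_0(J(z(0)),t),\gamma_0(\sigma)\}\big\}\ge1-\epsilon.$$
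The function $\gamma_0$ is finite and nondecreasing, and it tends to zero at zero. The function $\beta_0$ is at most $4s$, is nondecreasing in $s$, and decreases to zero as $t\to\infty$. They therefore have majorants in $\mathcal K$ and $\mathcal{KL}$, and (1) is NSS with $V=J$.

NSS implies scNSS. Taking $\Sigma=0$ shows that scNSS excludes critical points other than $z^*$. In their absence, $\mu(r)=\min_{J=r}|\nabla J|$ is positive definite. ∎

**Remark 4.1.** By (7), after a polynomial transient,
$$J(z(t))\le C\Big(1+\sigma^2\log\frac{2+\sigma^2}\epsilon\Big)$$
with probability at least $1-\epsilon$. The gain obtained in [CJS25] is proportional to $1/\epsilon$. The order $H/\sigma^2$ of the exponent in (7) is optimal, as the Ornstein–Uhlenbeck process with $J(z)=z^2/2$ shows.

### 4.2 Failure of NSS without Tameness

Tameness cannot be replaced by analyticity, even under the $\mathcal K$-PL and Lipschitz conditions.

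**Theorem 4.2.** *The real-analytic function*
$$J(x,y)=\sqrt{1+x^2}-1+9y^2+\frac{8y^2\sin x}{1+y^2}$$
*is coercive, has a unique minimizer and a globally Lipschitz gradient, and satisfies the $\mathcal K$-PL condition. For some bounded Lipschitz $G$, system (1) is not NSS.*

*Proof.* The Hessian is bounded, and $J\ge\sqrt{1+x^2}-1+y^2$. Direct differentiation gives
$$2|y|\le|\partial_yJ|\le34|y|,\qquad\frac{|x|}{\sqrt{1+x^2}}\le|\partial_xJ|+2|\partial_yJ|.$$
So $|\nabla J|$ is bounded away from zero outside every neighborhood of the origin, which gives the $\mathcal K$-PL condition.

Put $\psi(y)=e^{-y^2/2}/100$. Let $G$ have first column $(1-y^2)_+(\psi'(y),1)^\top$ and second column zero, and take $\Sigma=\sqrt{1000}\,I$. The martingale part of $u=x-\psi(y)$ vanishes, and
$$\dot u=-\partial_xJ+\psi'(y)\,\partial_yJ+5(1-y^2)_+^3e^{-y^2/2}.$$
The middle term has modulus less than $0.3$. On the curve $u=(2k+1)\pi$ we have $\cos x\le-0.99$, and hence $-\partial_xJ\ge-1+7.9\,y^2/(1+y^2)$. On this curve, $\dot u\ge0.58-0.3>0$ if $|y|\ge1/2$, and $\dot u\ge-1-0.3+1.8>0$ if $|y|\le1/2$.

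A trajectory that starts in $\{u>(2k+1)\pi\}$ therefore remains in $\{x>(2k+1)\pi\}$ forever. Since $k$ is arbitrary and $\Sigma$ is fixed, no NSS estimate can hold. ∎

**Remark 4.2.** Polynomial boundedness is also needed. The function $J(x)=\log(1+x^2)$ is definable in the o-minimal structure $\mathbb R_{\exp}$ and has one critical point. For additive noise with $\sigma^2\ge4$, the diffusion is null recurrent, so it is not NSS.

## 5 Application to Policy Optimization for LQR

Consider $\dot x=Ax+Fu$ with $(A,F)$ controllable, and weights $Q\succ0$ and $R\succ0$. On the set $\mathcal G=\{K\in\mathbb R^{m\times n}:A-FK\text{ is Hurwitz}\}$, the cost is $J_{\rm LQR}(K)=\operatorname{Tr}P_K$, where
$$(A-FK)^\top P_K+P_K(A-FK)+Q+K^\top RK=0.$$
The noisy policy gradient flow is
$$dK(t)=-\eta\nabla J_{\rm LQR}(K(t))\,dt+\Sigma_1(t)\,dB(t),\tag{9}$$
where $B$ is now an $m\times n$ matrix of independent Brownian motions. In [CJS25, Theorem 5.1], the rate $\eta$ depends on the suboptimality $h$. It is of order $h^3$ for scNSS, and $\eta(h)/h^3\to\infty$ for NSS.

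**Theorem 5.1.** *For every constant $\eta>0$, system (9) is NSS. For every bounded $\Sigma_1$ and every $K(0)\in\mathcal G$, the gain $K(t)$ remains stabilizing for all time almost surely. The bound (7) holds with $J=\eta(J_{\rm LQR}-\min J_{\rm LQR})$, $K_G^2=mn$, and $\Sigma_1$ in place of $\Sigma$.*

*Proof.* The set $\mathcal G$ is open and semialgebraic by the Routh–Hurwitz criterion, and $J_{\rm LQR}$ is rational on it by Cramer's rule. The cost is coercive on $\mathcal G$ [BMM20]. It has a unique minimizer and satisfies the $\mathcal K$-PL condition [CJS24]. After vectorization, (9) is system (1) with $G=I_{mn}$ and $\Sigma=I_n\otimes\Sigma_1$. Theorem 4.1 applies. ∎

## 6 Conclusions

For a coercive tame objective, the overdamped Langevin diffusion is NSS exactly when its minimizer is the only critical point. No global Lipschitz condition, covariance threshold or learning-rate tuning is needed, and this applies in particular to LQR policy optimization. For general smooth objectives, the covariance threshold of [CJS25] cannot be removed. The constants obtained here are not explicit. The theorem does not address underdamped dynamics, or objectives such as the logistic loss that lie outside polynomially bounded structures.
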